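\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[round]{natbib}
\newtheorem{asn}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{How Many Shocks Can Noisy Instruments Handle?\\ An Order Condition for Dynamic Variance Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
External instruments measure shocks with error, so in general they only bound a shock's contribution to fluctuations. The ambiguity is known to disappear when there are no more shocks than observed variables. I show that every instrument after the first makes room for one more shock. In a general moving average model with $n_y$ observables, $n_\varepsilon$ shocks, and arbitrarily noisy instruments for $n_z$ of them, variance decompositions are generically point-identified if and only if $n_\varepsilon<n_y+n_z$. No shock needs to be invertible or recoverable. Generically, the inequality can itself be read off the second moments of the data. When it holds, the responses to the \emph{uninstrumented} shocks are generically identified too, up to a constant rotation.
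\end{abstract}

\section{Introduction}

External instruments are now available for many macroeconomic shocks, including those to monetary policy, taxes, oil supply, and technology \citep{SW12}. A valid instrument reveals the shape of the impulse responses to its shock, whether or not the shock is invertible \citep{SW18}. It does not reveal their size, because the amount of measurement error is unknown. \citet{PMW}, henceforth PMW, derive the sharp interval that this leaves for the shock's share of forecast variance. They also show that the upper end of the interval is the truth if the shock is \emph{recoverable}, meaning that it can be computed from the past, present, and future of the observed variables.

Recoverability is automatic when the number of shocks $n_\varepsilon$ equals the number of observables $n_y$. With even one more shock, it generically fails for every shock in the economy. This paper asks whether instruments for \emph{other} shocks can make up for the missing observables. A naive count says that they cannot, since each noisy instrument adds one series and one disturbance.

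I show that they can. With instruments for $n_z$ different shocks, the dividing line is the order condition
\begin{equation}\label{eq:order}
n_\varepsilon<n_y+n_z .
\end{equation}
There are three main results. First, given the number of shocks, variance decompositions are generically point-identified under \eqref{eq:order}, however noisy the instruments are. If \eqref{eq:order} fails, knowing the number of shocks does not tighten the bounds at all. Second, the number of shocks need not be known in advance, because the data generically reveal $\min\{n_\varepsilon,n_y+n_z\}$. Third, under \eqref{eq:order} the instruments generically identify the responses to the shocks with which they are uncorrelated, up to a constant rotation. This pins down the variance decomposition of the \emph{agents'} forecast errors, for which the sharp upper bound in PMW is the trivial one. The instruments thus identify as much about impulse responses as they would in a structural vector autoregression (SVAR), although there may be many more shocks than observables.

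The naive count overlooks that the measurement errors are white noise. Under \eqref{eq:order}, at each frequency \emph{some} combination of the instrumented shocks is revealed exactly by the observables. The combination changes with the frequency, so no fixed shock is recoverable. But each frequency supplies an equation for the same signal-to-noise ratios, and together these equations generically have only one solution.

The results hold on an open and dense set of infinite-order moving average models. For finite-order models they hold for almost all parameter values, provided the dynamics are rich enough, and I count how rich they must be. If each instrument measures its own shock and $n_z\le n_y$, one moving average lag suffices. I also give an estimator that converges as fast as the estimated spectrum and is stable when small shocks are left out of the count.

\paragraph{Literature.}
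The model is that of PMW, Appendix B.3, who bound variance decompositions with several instrumented shocks but leave the number of shocks free. Their routes to point identification are a perfect instrument, repeated measurements of one shock with uncorrelated errors, or observables that reveal the shock at some frequency. \citet{FGR} estimate absolute responses for non-invertible shocks, again under recoverability; on that concept see also \citet{CJ}. The case $n_z=1$ of \eqref{eq:order} is the known condition $n_\varepsilon=n_y$. Other work with several instruments assumes that the target shocks are invertible and studies how to separate them \citep{MR,FHT}. Within an invertible SVAR, \citet{AF} use additional restrictions to identify the uninstrumented shocks.

That dynamics can separate a signal from white measurement error is an old idea \citep{AD84,KN}. The two-instrument calculation in Section~\ref{sec:two} has the same algebra as the single-input, single-output errors-in-variables problem of \citet{SN} and \citet{BPP}. My count is a dynamic relative of the bound of \citet{Led} for factor analysis, where generic global identification is due to \citet{BtB}. The uniqueness proof adapts a tangent-space argument from the theory of secant varieties \citep{CC}. For the third result I use the observation of \citet{AD08} that tall transfer functions generically have no zeros. Instruments turn out to make this observation applicable to square and wide systems, where second moments otherwise cannot locate the non-invertible roots \citep{LR}.

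\paragraph{Outline.}
Section~\ref{sec:frame} sets up the problem and Section~\ref{sec:id} states the identification results. Section~\ref{sec:impl} turns to estimation, Section~\ref{sec:ex} works through two examples, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Econometric framework}\label{sec:frame}

\subsection{Model}

All series have mean zero, and conditional variances refer to linear projections.

\begin{asn}\label{a:y}
The $n_y$ observables satisfy $y_t=\Theta(L)\varepsilon_t$, where $\varepsilon_t$ is white noise with variance $I_{n_\varepsilon}$. The real coefficients of $\Theta(L)=\sum_{\ell\ge0}\Theta_\ell L^\ell$ are absolutely summable, and $\Theta(\zeta)$ has rank $n_y$ for $|\zeta|=1$.
\end{asn}

Split the shocks into $n_z\ge1$ instrumented shocks $\varepsilon_{x,t}$ and $r\equiv n_\varepsilon-n_z\ge0$ uninstrumented shocks $\varepsilon_{u,t}$. Write $\Theta=[\Theta_x,\Theta_u]$ accordingly.

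\begin{asn}\label{a:z}
The $n_z$ instruments satisfy $z_t=\Gamma\varepsilon_{x,t}+v_t$. The error $v_t$ is white noise with variance $\Sigma_v\succeq0$ and is uncorrelated with $\varepsilon_\tau$ for all $\tau$. The matrix $\Gamma$ is nonsingular and block diagonal with respect to a known partition of $\{1,\dots,n_z\}$ into groups.
\end{asn}

As in PMW, one should think of $z_t$ as the residual from a projection of the raw instruments on past data. Several instruments for a single shock count as one. If all groups are singletons, each instrument measures its own shock, and I call the instruments \emph{separate}. If there is one group, $\Gamma$ is unrestricted, as in \citet{MR}. Measurement errors may be correlated across instruments in either case.

Let $\D$ be the space of real symmetric matrices that are block diagonal with respect to the partition, and let $p\equiv\dim\D$. Thus $p=n_z$ for separate instruments and $p=n_z(n_z+1)/2$ for a single group.

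\subsection{Parameters of interest}

Following PMW, the \emph{forecast variance ratio} and the \emph{forecast variance decomposition} of group $g$, for variable $i$ at horizon $\ell$, are
\[
\mathit{FVR}^g_{i,\ell}=\frac{\sum_{h<\ell}\sum_{j\in g}\Theta_{i,j,h}^2}{\var(y_{i,t+\ell}\mid\{y_\tau\}_{\tau\le t})},\qquad
\mathit{FVD}^g_{i,\ell}=\frac{\sum_{h<\ell}\sum_{j\in g}\Theta_{i,j,h}^2}{\sum_{h<\ell}\sum_{j=1}^{n_\varepsilon}\Theta_{i,j,h}^2}.
\]
The first concerns an econometrician who sees past observables. The second concerns agents who see past shocks.

The key unknown is the \emph{scale matrix} $G\equiv\Gamma\Gamma'\in\D$, which is PMW's $\alpha^2$ when $n_z=1$. Since $\cov(y_t,z_{t-\ell})=\Theta_{x,\ell}\Gamma'$, knowing $G$ determines $\Theta_x$ up to a rotation within each group. It therefore determines every FVR, as well as each group's share of the unconditional variance in any frequency band. The FVD depends on $\Theta_u$ as well.

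Call a model \emph{conditionally invertible} if $\varepsilon_{u,t}$ lies in the closed linear span of $\{y_\tau,\varepsilon_{x,\tau}\}_{\tau\le t}$. Someone who was told the instrumented shocks could then infer the others in real time. This is weaker than invertibility of all shocks, and it is possible when $n_\varepsilon>n_y$.

\subsection{Identification problem}

The second moments of the data are summarized by
\[
S(\omega)=\Theta\Theta^*,\qquad C(\omega)=\Theta_x\Gamma',\qquad \Sigma_z=G+\Sigma_v .
\]
Here lag polynomials are evaluated at $e^{-i\omega}$, and the star is the conjugate transpose. Up to a factor $2\pi$, $S$ is the spectrum of $y_t$, $C$ is its cross-spectrum with $z_t$, and
\[
F(\omega)\equiv C(\omega)^*S(\omega)^{-1}C(\omega)
\]
is the spectrum of the projection of $z_t$ on all leads and lags of $y_t$.

A model \emph{matches the data} if it satisfies Assumptions~\ref{a:y} and~\ref{a:z} and implies the same $(S,C,\Sigma_z)$ as the true model. Let $\G_m$ be the set of scale matrices of matching models with at most $m$ shocks, and let $\G_\infty=\bigcup_m\G_m$. The bounds of PMW come from $\G_\infty$. The question here is when $\G_{n_\varepsilon}$ is a single point.

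\section{Identification results}\label{sec:id}

I start with a case that can be solved by hand, then state the general result, and then ask how much dynamics it needs.

\subsection{Two instruments and one excess shock}\label{sec:two}

Let $n_\varepsilon=n_y+1$ and $\Gamma=\diag(\alpha_1,\alpha_2)$. The matrix $I-\Theta^*S^{-1}\Theta$ projects onto the null space of $\Theta(e^{-i\omega})$, so it has rank one. Its upper left $2\times2$ block is $\Gamma^{-1}(G-F)\Gamma^{-1}$, which must therefore be singular:
\[
(\alpha_1^2-F_{11}(\omega))(\alpha_2^2-F_{22}(\omega))=|F_{12}(\omega)|^2 .
\]
In a static model this is one equation in two unknowns. In a dynamic model there is one equation for each frequency. Rearranging gives
\[
\det F(\omega)=\alpha_2^2F_{11}(\omega)+\alpha_1^2F_{22}(\omega)-\alpha_1^2\alpha_2^2 .
\]
If the functions $1$, $F_{11}$, and $F_{22}$ are linearly independent, the two scales are the slope coefficients in an exact regression across frequencies. The variance of the measurement error plays no role.

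\subsection{General model: the order condition}

The first step is to see how the number of shocks enters the identified set. The inequalities below are those of PMW, and the number of shocks adds the rank restriction.

\begin{prop}\label{p:set}
Let $m\ge\max\{n_y,n_z\}$. Every $\tilde G\in\G_m$ belongs to $\D$ and satisfies
\begin{equation}\label{eq:set}
0\prec\tilde G\preceq\Sigma_z,\qquad \tilde G-F(\omega)\succeq0,\qquad \rank(\tilde G-F(\omega))\le m-n_y\quad\text{for all }\omega .
\end{equation}
The converse holds if $\Theta$ is rational. For any $\Theta$, if $\Sigma_v\succ0$ and $m\ge n_y+n_z$, then $\G_m$ has non-empty interior in $\D$ and is dense in $\G_\infty$.
\end{prop}

With noisy instruments, then, the order condition is necessary for point identification. When it fails, a researcher who knows $n_\varepsilon$ obtains the same bounds on every FVR as one who does not. The main result is that the condition is also generically sufficient. Topological statements refer to the norm $\sum_\ell\|\Theta_\ell\|$.

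\begin{prop}\label{p:main}
Fix $n_y$, $n_z$, $n_\varepsilon$, and the partition. Among the $\Theta$ that satisfy Assumption~\ref{a:y} there is an open and dense set, whose elements I call \emph{regular}, on which the following hold for all $\Gamma$ and $\Sigma_v$.
\begin{enumerate}[(i)]
\item The smallest number of shocks in a model that matches the data is $\min\{n_\varepsilon,n_y+n_z\}$.
\item If $n_\varepsilon<n_y+n_z$, then $\G_{n_\varepsilon}=\{G\}$. Hence all FVRs are point-identified.
\item If $n_\varepsilon<n_y+n_z$, the true model is conditionally invertible. Every conditionally invertible matching model with $n_\varepsilon$ shocks has impulse responses $\Theta(L)O$, where $O$ is a constant orthogonal matrix with one diagonal block for each group and one for the uninstrumented shocks. All such models have the same FVDs.
\end{enumerate}
\end{prop}

Appendix~\ref{app:reg} defines the regular set explicitly. Part (ii) is global, and the rival models in parts (i) and (ii) need not be regular. The restriction on rivals in part (iii) cannot be dropped, since delaying all uninstrumented shocks leaves the second moments unchanged. This is how PMW show that the FVD can equal one. Under \eqref{eq:order}, such delayed models are not regular.

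Together, the three parts remove the need to know $n_\varepsilon$. Suppose two regular models, with possibly different numbers of shocks, have the same second moments, and one of them satisfies \eqref{eq:order}. By (i) they have the same number of shocks. By (iii) they then coincide up to the rotation $O$. A researcher who is prepared to disregard a closed, nowhere dense set of economies can therefore both verify the order condition and recover $\Theta$.

None of this goes through recoverability. Shock $j$ is recoverable only if the $j$-th unit vector lies in the row space of $\Theta(e^{-i\omega})$ at almost every frequency. If $n_\varepsilon>n_y$ and all maximal minors of $\Theta(1)$ are nonzero, this fails for every $j$ near $\omega=0$. When $n_y<n_\varepsilon<n_y+n_z$, we thus generically learn exactly how important the instrumented shocks are, although none can be recovered.

\subsection{Finite-order models: counting equations}

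Now suppose that the true model is
\begin{equation}\label{eq:varma}
A(L)y_t=M(L)\varepsilon_t .
\end{equation}
Here $A$ is a square matrix polynomial with $\det A(\zeta)\ne0$ for $|\zeta|\le1$, and row $i$ of $M$ has degree at most $q_i$. The researcher need not know this form, and rival models remain unrestricted. A statement holds for \emph{generic} $M$ if it holds outside the zero set of a nonzero polynomial in the coefficients of $M$, and so for almost all $M$. Define
\[
d\equiv q_1+\dots+q_{n_y},\qquad s\equiv n_y+n_z-n_\varepsilon,\qquad c\equiv sd+\frac{s(s+1)}2 .
\]
The order condition says that $s\ge1$. In that case $c$ turns out to be the number of equations available for the $p$ unknowns in $G$.

\begin{prop}\label{p:count}
For generic $M$, and all $A$, $\Gamma$, and $\Sigma_v$:
\begin{enumerate}[(i)]
\item $\Theta=A^{-1}M$ is regular if $d\ge p$. It is also regular if $s\ge1$ and $d\ge\binom{n_\varepsilon-n_y+2}{2}$.
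\item Suppose either that $s=1$, or that $s\ge1$ and the instruments are separate. Then $\G_{n_\varepsilon}$ is a single point if $p<c$, and a finite set if $p=c$.
\item If $s\ge1$, $p>c$, and $\Sigma_v\succ0$, then $\G_{n_\varepsilon}$ contains a manifold of dimension $p-c$.
\end{enumerate}
\end{prop}

The threshold $p=c$ is thus exact for separate instruments. It is exact for every partition at the largest admissible number of shocks, $n_\varepsilon=n_y+n_z-1$. In the remaining cases, (i) gives a sufficient condition and (iii) a necessary one.

The count shows what dynamics contribute. In a static model with unrestricted $\Gamma$, the inequality $p\le c$ forces $n_\varepsilon=n_y$. In a static model with separate instruments, it requires a slack $s$ of about $\sqrt{2n_z}$. Once $d\ge p$, a slack of one is enough.

\subsection{Extension: measurement error in the observables}

Measurement error in every macro series would add $n_y$ disturbances and overturn \eqref{eq:order}. If these errors are serially uncorrelated, however, they need not be counted as shocks. Suppose we observe $y_t+\eta_t$. The error $\eta_t$ is white noise with unknown diagonal variance $\Omega$, uncorrelated with the shocks and with $v_t$ at all leads and lags.

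\begin{prop}\label{p:noise}
Let the instruments be separate, and let \eqref{eq:varma} hold with row $i$ of both $A$ and $M$ of degree at most $q_i$. Suppose $s\ge1$ and $n_z+n_y<c$. Then, for generic $(A,M)$, all models with $n_\varepsilon$ shocks and such measurement errors that match the data have the same $G$ and $\Omega$.
\end{prop}

This is informative even with one instrument. If $n_\varepsilon=n_y$ and every $q_i$ is at least two, the FVR is generically point-identified although the measurement errors destroy recoverability.

\section{Practical implementation}\label{sec:impl}

The numerator of the FVR is linear in $G^{-1}$, so it is convenient to estimate this matrix directly. For positive semidefinite $B\in\D$, let $\mu_1(B,\omega)\ge\mu_2(B,\omega)\ge\cdots$ be the eigenvalues of $B^{1/2}F(\omega)B^{1/2}$. At $B=G^{-1}$ they are the squared canonical coherences between the instrumented shocks and the observables. By Proposition~\ref{p:set}, the largest $s$ of them equal one. This suggests the criterion
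\[
Q(B)\equiv\Big(\frac1{2\pi}\int_0^{2\pi}\sum_{j=1}^s\big(1-\mu_j(B,\omega)\big)^2\,d\omega\Big)^{1/2}.
\]
Given a Hermitian estimate $\hat F$, for example from a reduced-form VAR in $(y_t',z_t')'$, let $\hat B$ minimize the corresponding criterion $\hat Q$ over positive semidefinite $B\in\D$. Write $\|\cdot\|$ for the Frobenius norm and $\Delta\equiv(\frac1{2\pi}\int_0^{2\pi}\|\hat F-F\|^2d\omega)^{1/2}$.

\begin{prop}\label{p:est}
Let $\Theta$ be regular and $s\ge1$. There is a constant $\kappa>0$, depending on $\Theta$ and $\Gamma$ but not on $\Sigma_v$, with the following property. Whenever $\Delta\le\kappa/2$, a minimizer exists, and every minimizer satisfies
\[
\|\hat B-G^{-1}\|\le 4\|G^{-1}\|\,\Delta/\kappa .
\]
\end{prop}

The estimator therefore inherits the convergence rate of $\hat F$. The proposition also covers the case in which the order condition is only an approximation. Suppose any number of omitted shocks raise the spectrum of the observables from $S$ to some $S^\delta\preceq(1+\delta)S$. The implied $F^\delta$ satisfies $0\preceq F-F^\delta\preceq\delta G$, so the population bias is $O(\delta)$.

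Two cautions apply. The constant $\kappa$ can be small, as happens in Section~\ref{sec:two} when $F$ is nearly flat. And although noise in the instruments does not affect $\kappa$, it does make $F$ harder to estimate. I do not develop confidence intervals or a formal test of the order condition.

\section{Analytical illustrations}\label{sec:ex}

\subsection{Three shocks and two observables}

Let $y_t=\Phi f_t$, where $\Phi$ is $2\times3$ and $f_{j,t}=\rho_jf_{j,t-1}+\varepsilon_{j,t}$ with distinct $\rho_j\in(-1,1)$. This is the form taken by output and inflation in a textbook New Keynesian model with three shocks and no interest rate smoothing. There are separate instruments for the first two shocks.

Let $\phi_j$ be the minor of $\Phi$ that omits column $j$, assumed nonzero, and let $w_j(\omega)=\phi_j^2(1+\rho_j^2-2\rho_j\cos\omega)$. The null vector of $\Theta$ has squared moduli proportional to the $w_j$, so $F_{11}/\alpha_1^2=1-w_1/(w_1+w_2+w_3)$. With the first instrument alone, the sharp upper bound exceeds the true FVR by the factor $1+\min_\omega w_1/(w_2+w_3)$. For example, take
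\[
\Phi=\begin{pmatrix}1&0&10\\0&1&1\end{pmatrix},\qquad(\rho_1,\rho_2,\rho_3)=(0.8,\,0,\,0.5),
\]
and let the shock account for a tenth of its instrument's variance. The PMW interval then runs from $0.1$ to $4.2$ times the truth.

Now use both instruments and the number of shocks. Write candidate scales as $\alpha_j^2/(1-\delta_j)$. The spectrum left for the third shock is $\Theta\diag(\delta_1,\delta_2,1)\Theta^*$, and it must be singular. By the Cauchy--Binet formula,
\[
\delta_2w_1+\delta_1w_2+\delta_1\delta_2w_3\equiv0 .
\]
Since $w_3=b_1w_1+b_2w_2$ for some nonzero $b_1,b_2$, the only solutions are $\delta_1=\delta_2=0$ and $\delta_j=-1/b_j$. If $\rho_3$ lies between $\rho_1$ and $\rho_2$, as it does above, both $b_j$ are positive. The second solution then leaves a spectrum that is not positive semidefinite, and the interval shrinks to the truth.

If instead $b_2<-1$ and $b_1>0$, the second solution is admissible for sufficiently noisy instruments, and the identified set has two points. Tightly parameterized models can therefore be non-regular, and uniqueness should be checked for the model at hand.

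\subsection{Identifying a news shock without instrumenting it}

Consider a version of the asset pricing example in \citet{FGS}. Dividend growth is $y_{1,t}=\varepsilon_{1,t}+\sigma\varepsilon_{2,t-2}$ with $\sigma>0$, so $\varepsilon_{2,t}$ is news. The price-dividend ratio $y_{2,t}$ is the present value of expected future growth at discount factor $\beta\in(0,1)$. Then
\[
\Theta(L)=\begin{pmatrix}1&\sigma L^2\\0&\sigma\beta(\beta+L)\end{pmatrix}.
\]
The matrix $\Theta(-\beta)$ has the null vector $(-\sigma\beta^2,1)'$, so neither shock is invertible.

Suppose only the \emph{surprise} shock $\varepsilon_{1,t}$ has an instrument. The order condition holds, and the scale is $G=F(\omega)$. We therefore learn the spectrum of the remainder $\xi_t=\Theta_u(L)\varepsilon_{2,t}$. Because
\[
\sigma\beta^2\varepsilon_{2,t}=\xi_{1,t}+\xi_{2,t}-\beta^{-1}\xi_{2,t-1},
\]
the model is conditionally invertible, and the Wold representation of $\xi_t$ gives the responses to the news shock up to sign. The FVD of dividend growth with respect to the surprise shock is identified as $1/(1+\sigma^2)$ at horizons of three or more. Removing one shock leaves two series driven by a single shock, and the second series resolves the timing that the first leaves open.

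The argument fails if all uninstrumented responses share a non-invertible root. That is the case in the example of PMW, Section 6.3, where one scalar lag polynomial multiplies the whole system.

\section{Conclusion}\label{sec:concl}

Instruments for different shocks are usually analyzed one at a time, but they are much more informative together. When the uninstrumented shocks are fewer than the observables, noisy instruments generically determine the number of shocks, the importance of the instrumented ones, and the responses to the rest up to rotation. Otherwise, counting shocks adds nothing to the existing bounds. Whether available data sets satisfy the order condition is an empirical question, and a test of it is the natural next step.

\appendix
\section{Appendix}

Write $n=n_y$ and $k=n_z$, so that $s=n-r$. I use the following standard facts about semialgebraic sets \citep{vdD}. A set defined by polynomial equations, inequalities, and real quantifiers is semialgebraic. If it has empty interior, it lies in the zero set of a nonzero polynomial. Hence a semialgebraic property of $(X,U)$ is generic if, for generic $U$, it is generic in $X$, and vice versa. Dimensions of bases and fibers add. From a semialgebraic family of non-empty sets, indexed by an open set, one can select elements in a $C^1$ manner on a smaller open set.

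\subsection{Auxiliary lemmas}

Let $V$ be the space of real polynomial $n$-vectors $v$ with $\deg v_i\le q_i$, so that $\dim V=n+d$. Write $v^*(\zeta)=v(1/\zeta)'$, and let $W$ be the real span of $\{vv^*:v\in V\}$. By polarization, $W$ consists of all real Laurent polynomial matrices $P=P^*$ whose $(i,j)$ entry has powers between $-q_j$ and $q_i$. Hence $\dim W=nd+n(n+1)/2$. Regard $U\in V^r$ as an $n\times r$ matrix, and define
\[
\mathcal P_r=\{UU^*:U\in V^r\},\qquad \T(U)=\{\dot UU^*+U\dot U^*:\dot U\in V^r\}.
\]
The space $\T(U)$ is the range of the derivative of $U\mapsto UU^*$. The first lemma is a form of the matrix Fej\'er--Riesz theorem.

\begin{lem}\label{l:fac}
If $P\in W$ is positive semidefinite with rank at most $r$ on the unit circle, then $P\in\mathcal P_r$.
\end{lem}

\begin{proof}
Let $w_t$ be a real stationary process with spectrum $P/2\pi$. Then $w_{i,t}$ is uncorrelated with $w_{t-h}$ for all $h>q_i$, so the process is purely non-deterministic. It has a Wold representation $w_t=U(L)e_t$ with orthonormal innovations, whose number is the almost-everywhere rank of $P$ \citep[ch.~II]{Roz}. Row $i$ of $U_h$ is $\cov(w_{i,t},e_{t-h})$, which vanishes for $h>q_i$. Add zero columns if necessary.
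\end{proof}

\begin{lem}\label{l:dim}
Let $r\le n$. Then $\dim\T(U)\le\dim W-c$ for all $U$, with equality for generic $U$. Consequently $\dim\mathcal P_r=\dim W-c$.
\end{lem}

\begin{proof}
The kernel of $\dot U\mapsto\dot UU^*+U\dot U^*$ contains $UK$ for every constant skew-symmetric $K$. The rank of this map is therefore at most $r(n+d)-r(r-1)/2=\dim W-c$ when the columns of $U$ are linearly independent. By lower semicontinuity of rank, the bound holds for all $U$. At $U=(I_r,0)'$, a kernel element has a zero lower block and an upper block with $\dot U_1+\dot U_1^*=0$. Comparing powers shows that $\dot U_1$ is constant and skew-symmetric. So the bound is attained at this point, and hence generically.
\end{proof}

The next two lemmas are the core of the argument. In both, $X\in V^k$ and $U\in V^r$ with $r<n$, and \emph{either $\D$ is the space of diagonal matrices or $s=1$}. Write $X\D X^*=\{XDX^*:D\in\D\}$.

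\begin{lem}\label{l:trans}
For generic $(X,U)$ and all $D\in\D$:
\begin{enumerate}[(a)]
\item If $p\le c$ and $XDX^*\in\T(U)$, then $D=0$.
\item If $p<c$ and $\dot XDX^*+XD\dot X^*\in\T(U)+X\D X^*$ for every $\dot X\in V^k$, then $D=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a generic $U$. Let $\mathcal L$ be the $c$-dimensional space of linear functionals on $W$ that vanish on $\T(U)$. Let $\mathcal N(X)\subset\mathcal L$ consist of those that also vanish on $X\D X^*$. A functional $\Lambda$ defines a symmetric bilinear form $\Lambda[v,w]=\frac12\Lambda(vw^*+wv^*)$ on $V$, and this form is zero only if $\Lambda=0$.

\medskip\noindent\emph{Diagonal case.}
The matrices $vv^*$ span $W$. If $k\le c$, we can therefore choose columns $x_1,\dots,x_k$ such that the $x_jx_j^*$ are linearly independent modulo $\T(U)$. This then holds generically, which is (a).

The hypothesis of (b) implies $D_{jj}\Lambda[\cdot,x_j]=0$ for all $j$ and all $\Lambda\in\mathcal N(X)$. Fix $j$ and fix the columns other than $x_j$. The $\Lambda\in\mathcal L$ with $\Lambda[x_i,x_i]=0$ for all $i\ne j$ form a space of dimension at least $c-k+1\ge2$. Choose independent $\Lambda_1,\Lambda_2$ in it, with quadratic forms $f_1,f_2$. Then $\Lambda=f_2(x_j)\Lambda_1-f_1(x_j)\Lambda_2$ belongs to $\mathcal N(X)$, and
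\[
2\Lambda[\cdot,x_j]=(f_2\nabla f_1-f_1\nabla f_2)(x_j).
\]
This is nonzero for generic $x_j$, because $f_1/f_2$ is not constant. Hence $D_{jj}=0$.

\medskip\noindent\emph{The case $s=1$.}
Here $c=d+1$. There are four steps.

\emph{Step 1: $\mathcal L$ is a space of Toeplitz matrices.}
Let $\chi$ be the row vector of cofactors defined by $\chi v=\det[v,U]$. For $v\in V$ this polynomial has degree at most $d$. Let $\pi(v)\in\mathbb R^c$ be its coefficient vector.

The map $\pi$ is onto for generic $U$, and to see this one example suffices. Take pairwise coprime polynomials $a_i$ of degree $q_i$, and let $U$ have columns $a_ie_i-a_{i+1}e_{i+1}$, where $e_i$ is the $i$-th unit vector. Then $\chi v=\pm a_1\cdots a_n\sum_iv_i/a_i$. By partial fractions, this ranges over all polynomials of degree at most $d$.

For $P\in W$, write $\chi P\chi^*=\sum_{|h|\le d}\gamma_h\zeta^h$. For a symmetric Toeplitz matrix $R=(\tau_{|a-b|})_{a,b=0}^d$, put $\Lambda_R(P)=\sum_h\tau_{|h|}\gamma_h$. Then $\Lambda_R[v,w]=\pi(v)'R\pi(w)$, and $\Lambda_R\in\mathcal L$ because $\chi U=0$. The map $R\mapsto\Lambda_R$ is injective, so by counting dimensions it is onto $\mathcal L$. With $Y=\pi(X)\in\mathbb R^{c\times k}$, we may thus identify
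\[
\mathcal N(X)=\{R:\tr(Y'RYD)=0\text{ for all }D\in\D\}.
\]
Since $\pi$ is onto, it is enough to argue for generic $Y$.

\emph{Step 2: the $R$ of rank at most $\rho$ form a set of dimension at most $\rho$.}
This is trivial for $\rho=c$. For $\rho\le d$, work over $\mathbb C$ and impose the $\rho$ linear conditions $\tau_h=0$ for $h>d-\rho$. If $R\ne0$ satisfies them, let $\tau_b$ be its last nonzero coefficient. Rows $b,\dots,d$ and columns $0,\dots,d-b$ form a triangular matrix with diagonal $\tau_b$, so $\rank R\ge d-b+1>\rho$. The algebraic cone $\{\rank R\le\rho\}$ therefore meets a subspace of codimension $\rho$ only at zero. Its complex dimension is thus at most $\rho$, and the same bound holds for the dimension of its real points.

\emph{Step 3: for generic $Y$, every nonzero $R\in\mathcal N(X)$ has $\rank(RY)=k$.}
Fix $R$ of rank $\rho\ge1$. Suppose $R\in\mathcal N(X)$ and $\rank(RY)=t<k$. After reordering the columns of $Y$, the vectors $RY_1,\dots,RY_t$ span the columns of $RY$. Because $\D$ contains the diagonal matrices, $Y_i'RY_i=0$ for $i\le t$. These are $t$ nontrivial conditions on separate columns. Given those columns, the condition $RY_{t+1}\in\operatorname{span}(RY_1,\dots,RY_t)$ has codimension $\rho-t$. So such $Y$ form a set of codimension at least $\rho$.

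By Step 2, the $R$ of rank $\rho$ and unit norm form a set of dimension at most $\rho-1$. The union of the exceptional $Y$ over all $R$ therefore has positive codimension.

\emph{Step 4: conclusion.}
Where $RY$ has full column rank, the derivative of $Y\mapsto Y'RY$ maps onto the symmetric $k\times k$ matrices. The pairs $(Y,R)$ with $R\in\mathcal N(X)$ and $\rank(RY)=k$ thus form a manifold, possibly empty, of dimension $ck+c-p$. Let $p\le c$. If $\dim\mathcal N(X)>c-p$ on an open set of $Y$, Step 3 would give this manifold a larger dimension. Hence $\dim\mathcal N(X)=c-p$ generically. Equivalently, $\T(U)+X\D X^*$ has dimension $\dim\T(U)+p$, which is (a).

If $p<c$, pick a nonzero $R\in\mathcal N(X)$. The hypothesis of (b) gives $\tr(\dot Y'RYD)=0$ for all $\dot Y$, so $RYD=0$. By Step 3, $D=0$.
\end{proof}

\begin{lem}\label{l:unique}
For generic $(X,U)$, the set $\{D\in\D:UU^*+XDX^*\in\mathcal P_r\}$ equals $\{0\}$ if $p<c$ and is finite if $p=c$.
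\end{lem}

\begin{proof}
Let $p<c$ and suppose the claim fails. Then on some open set of $(X,U)$ there are $C^1$ functions $D\neq0$ and $\tilde U$ with
\[
UU^*+XDX^*=\tilde U\tilde U^* .
\]
Differentiate at a point where the generic conclusions of Lemmas~\ref{l:dim} and~\ref{l:trans} hold. For all $(\dot X,\dot U)$,
\begin{equation}\label{eq:diff}
\dot UU^*+U\dot U^*+\dot XDX^*+XD\dot X^*\in\T(\tilde U)+X\D X^* .
\end{equation}
Taking $\dot X=0$ gives $\T(U)+X\D X^*\subset\T(\tilde U)+X\D X^*$. The left side has dimension $\dim W-c+p$ by Lemma~\ref{l:trans}(a). The right side has at most this dimension by Lemma~\ref{l:dim}. So the two spaces are equal. Taking $\dot U=0$ in \eqref{eq:diff} now gives the hypothesis of Lemma~\ref{l:trans}(b). Hence $D=0$, a contradiction.

Let $p=c$, fix a generic $X$, and let $\psi$ be the quotient map from $W$ to $W/X\D X^*$. The quotient has the same dimension as $\mathcal P_r$. So the points with infinitely many preimages in $\mathcal P_r$ form a set of lower dimension. By Lemma~\ref{l:trans}(a), the map $U\mapsto\psi(UU^*)$ is a submersion at generic $U$, so generic $U$ is mapped outside that set. The claim follows because $D\mapsto XDX^*$ is injective.
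\end{proof}

\subsection{Regular models}\label{app:reg}

For $D\in\D$, define $N_D=\Theta_u\Theta_u^*+\Theta_xD\Theta_x^*$ and
\[
\Z_\rho=\{D\in\D:\ D\preceq I,\text{ and }N_D(\omega)\succeq0\text{ and }\rank N_D(\omega)\le\rho\text{ for all }\omega\}.
\]
Let $\Pi(\omega)$ project onto the orthogonal complement of the columns of $\Theta_u(e^{-i\omega})$, and let $H=\sum_\ell\Theta_{x,\ell}'\Theta_{x,\ell}$. If $r<n$, call $\Theta$ \emph{regular} when $H\succ0$ and
\begin{enumerate}[(R1)]
\item $\Theta_u(\zeta)$ has rank $r$ for all $|\zeta|\le1$;
\item no nonzero $D\in\D$ has $\Pi\Theta_xD\Theta_x^*\Pi=0$ at all frequencies;
\item $\Z_r=\{0\}$.
\end{enumerate}
If $r\ge n$, call $\Theta$ regular when $H\succ0$, $\Theta_u$ has rank $n$ on the unit circle, and $\Z_{n-1}$ is empty.

In model \eqref{eq:varma}, write $M=[X,U]$. Then $AN_DA^*=UU^*+XDX^*$, so Lemma~\ref{l:fac} gives
\begin{equation}\label{eq:link}
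D\in\Z_\rho\ \Longrightarrow\ UU^*+XDX^*\in\mathcal P_\rho .
\end{equation}

\begin{lem}\label{l:gen}
Under either condition in Proposition~\ref{p:count}(i), $A^{-1}M$ is regular for generic $M$.
\end{lem}

\begin{proof}
Let $\nu=n_\varepsilon-n$. Either $k\le p\le d$ or $k\le n+\nu\le n+d$. In both cases the columns of $X$ are generically independent in $V$, so $H\succ0$.

Any fixed $n\times n$ minor $b(\zeta)$ of $M$ generically has no zero on the unit circle. Indeed, such a zero would be shared with $\zeta^db(1/\zeta)$. The resultant of these two polynomials of formal degree $d$ is nonzero when the submatrix is $I_n$. (If $d=0$, the minor is generically a nonzero constant.) So Assumption~\ref{a:y} holds generically, as does the rank requirement on $\Theta_u$ when $r\ge n$.

Suppose $r\ge n$, so that $d\ge p$. By Lemma~\ref{l:dim}, the set $\mathcal P_{n-1}+X\D X^*$ has dimension at most $\dim W-(d+1)+p<\dim W$. The same lemma, applied to $n$ of the columns of $U$, shows that $U\mapsto UU^*$ is generically a submersion into $W$. So $UU^*$ generically avoids this set, and $\Z_{n-1}$ is empty by \eqref{eq:link}.

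Now suppose $r<n$. For (R1) I follow the idea of \citet{AD08}. For each $\zeta\in\mathbb C$, the complex $U$ with $\rank U(\zeta)<r$ have codimension $s+1\ge2$. Their union over $\zeta$ lies in a proper algebraic subset, which generic real $U$ avoid.

It remains to verify (R2) and (R3). If $\nu=0$, then $\Theta$ is square and nonsingular on the circle. So $N_D=\Theta\diag(D,I_r)\Theta^*$ has rank $r+\rank D$, and $\Pi\Theta_x$ has full column rank. Both conditions follow.

Let $\nu\ge1$, and note that $k=\nu+s$. For each $J\subset\{1,\dots,k\}$ with $\nu+1$ elements, consider the same economy with only the shocks in $J$ instrumented, under the induced partition. It has $n-1$ uninstrumented shocks and at most $\min\{p,\binom{\nu+2}2\}\le d$ scale parameters. So the case $s=1$, $p<c$ of Lemmas~\ref{l:trans} and~\ref{l:unique} applies to it. Take $M$ generic for all $J$ at once.

For (R2), suppose $\Pi\Theta_xD\Theta_x^*\Pi\equiv0$. Let $\chi$ be the cofactor vector of the $n-1$ columns of $M$ outside $J$. The row vector $\chi A$ annihilates all columns of $\Theta$ outside $J$, and in particular $\chi A\Pi=\chi A$. Hence $\chi X_JD_{JJ}X_J^*\chi^*\equiv0$. By Step 1 of Lemma~\ref{l:trans}, every functional in the space $\mathcal L$ for this economy vanishes on $X_JD_{JJ}X_J^*$. Part (a) of that lemma gives $D_{JJ}=0$. Every pair of indices lies in some $J$, so $D=0$.

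For (R3), let $D\in\Z_r$ and $B=I-D\succeq0$. Define the generalized Schur complement
\[
B_J=B_{JJ}-B_{JJ^c}B_{J^cJ^c}^+B_{J^cJ}.
\]
It is block diagonal, and $B-\diag(B_J,0)$ is positive semidefinite with rank at most $|J^c|=s-1$. Therefore
\[
S-\Theta_JB_J\Theta_J^*=N_D+\Theta_x\{B-\diag(B_J,0)\}\Theta_x^*
\]
is positive semidefinite with rank at most $n-1$. Lemmas~\ref{l:fac} and~\ref{l:unique} for the economy $J$ give $B_J=I$. As $B\succeq\diag(B_J,0)$ for every $J$, the matrix $B$ is nonsingular. Then $(B^{-1})_{JJ}=B_J^{-1}=I$ for every $J$, so $B=I$ and $D=0$.
\end{proof}

\begin{lem}\label{l:open}
The regular $\Theta$ form an open and dense subset of those satisfying Assumption~\ref{a:y}.
\end{lem}

\begin{proof}
For density, truncate $\Theta$ at a large lag $q$ with $nq\ge p$, and perturb it using Lemma~\ref{l:gen} with $A=I$.

For openness, let $\Theta^{(m)}\to\Theta$ with $\Theta$ regular. The convergence is uniform on the closed unit disc. So $H\succ0$ and the rank conditions on $\Theta_u$ persist for large $m$. If $r<n$, then $\Pi^{(m)}\to\Pi$ uniformly. Condition (R2) then persists as well, since it says that a linear map on $\D$ is injective.

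Any sequence $D_m\in\Z_\rho(\Theta^{(m)})$ is bounded. Indeed, integrating the trace of $N_{D_m}\succeq0$ gives $\tr\{(I-D_m)H^{(m)}\}\le\sum_\ell\|\Theta^{(m)}_\ell\|^2$, and $I-D_m\succeq0$. All limit points of the sequence lie in $\Z_\rho(\Theta)$. This settles the case $r\ge n$.

If $r<n$, suppose that $0\ne D_m\in\Z_r(\Theta^{(m)})$ along a subsequence. Then $D_m\to0$ by (R3), and we may assume that $D_m/\|D_m\|\to\bar D\ne0$. Fix $\omega$, and write $N_{D_m}$ in blocks relative to the range of $\Theta_u^{(m)}$ and its orthogonal complement. The first diagonal block is $r\times r$ and has a bounded inverse for large $m$. The off-diagonal blocks are $O(\|D_m\|)$. Because the rank is at most $r$, the Schur complement vanishes, so
\[
\Pi^{(m)}\Theta_x^{(m)}D_m\Theta_x^{(m)*}\Pi^{(m)}=O(\|D_m\|^2).
\]
Dividing by $\|D_m\|$ and passing to the limit gives $\Pi\Theta_x\bar D\Theta_x^*\Pi=0$ at every $\omega$. This contradicts (R2).
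\end{proof}

\subsection{Proofs of main results}

\subsubsection{Proof of Proposition \ref{p:set}}
A matching model has $\tilde\Theta_x=C(\tilde\Gamma')^{-1}$ and $\tilde\Sigma_v=\Sigma_z-\tilde G$. Hence
\begin{equation}\label{eq:rival}
\tilde\Theta_u\tilde\Theta_u^*=S-C\tilde G^{-1}C^*=N_D,\qquad D=I-\Gamma'\tilde G^{-1}\Gamma\in\D .
\end{equation}
If it has at most $m$ shocks, then $D\in\Z_{m-k}$. The matrices $N_D$ and $\tilde G-F$ are the two Schur complements of $\left(\begin{smallmatrix}S&C\\C^*&\tilde G\end{smallmatrix}\right)$. So one is positive semidefinite exactly when the other is, and $k+\rank N_D=n+\rank(\tilde G-F)$. This gives \eqref{eq:set}.

Conversely, let $\tilde G\in\D$ satisfy \eqref{eq:set}, and put $\tilde\Gamma=\tilde G^{1/2}$. To obtain a matching model, it remains to factor $N_D$ with at most $m-k$ columns. If $\Theta$ is rational, it has the form \eqref{eq:varma}. Lemma~\ref{l:fac} gives $AN_DA^*=\tilde U\tilde U^*$, and we take $\tilde\Theta_u=A^{-1}\tilde U$.

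The last claim follows the sharpness argument of PMW. If $\tilde G\in\D$ and $F(\omega)\prec\tilde G\preceq\Sigma_z$ for all $\omega$, then $N_D$ is positive definite on the circle and has absolutely summable real coefficients. Such a function has an $n\times n$ one-sided factor with absolutely summable real coefficients \citep{GK}. So $\tilde G\in\G_{n+k}$. If $\Sigma_v\succ0$, this applies to a neighborhood of $G^\circ=(1+\epsilon)G$ for small $\epsilon>0$. It also applies to the open segment between $G^\circ$ and any point of $\G_\infty$. \qed

\subsubsection{Proof of Proposition \ref{p:main}}
The regular set is open and dense by Lemma~\ref{l:open}. Let $\Theta$ be regular.

Suppose $r\ge n$. By \eqref{eq:rival}, a matching model with fewer than $n+k$ shocks would give an element of $\Z_{n-1}$, which is empty. A matching model with $n+k$ shocks is obtained by factoring $\Theta_u\Theta_u^*\succ0$ as in the previous proof. This gives (i) in this case.

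Suppose $r<n$. By \eqref{eq:rival} and (R3), a matching model with at most $n_\varepsilon$ shocks has $D=0$. Thus $\tilde G=G$ and $\tilde\Theta_u\tilde\Theta_u^*=\Theta_u\Theta_u^*$. The last matrix has rank $r$, so the model has exactly $n_\varepsilon$ shocks. This proves (i) and (ii).

For (iii), $\tilde G=G$ implies that $O_x=\Gamma^{-1}\tilde\Gamma$ is orthogonal and block diagonal, and $\tilde\Theta_x=\Theta_xO_x$. If $r=0$ we are done, so let $r\ge1$.

By (R1), the $r\times r$ minors of $\Theta_u$ have no common zero in the closed disc. The disc is the maximal ideal space of the algebra of absolutely summable power series, so the minors generate that algebra as an ideal. Combining the adjugates of the corresponding submatrices gives a one-sided, absolutely summable left inverse of $\Theta_u$. Applying it to $\xi_t=y_t-\Theta_x(L)\varepsilon_{x,t}$ shows that the true model is conditionally invertible.

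In any model, $\xi_t$ and $\varepsilon_{u,t}$ are orthogonal to all leads and lags of $\varepsilon_{x,t}$. Conditional invertibility therefore means that $\varepsilon_{u,t}$ is spanned by $\{\xi_\tau\}_{\tau\le t}$, so that $\xi_t=\Theta_u(L)\varepsilon_{u,t}$ is a Wold representation. The coefficients of a Wold representation with orthonormal innovations are determined by the spectrum up to a constant orthogonal matrix. Hence $\tilde\Theta_u=\Theta_uO_u$. The FVDs are invariant to $O=\diag(O_x,O_u)$. \qed

\subsubsection{Proof of Proposition \ref{p:count}}
Part (i) is Lemma~\ref{l:gen}. Part (ii) follows from \eqref{eq:link}, \eqref{eq:rival}, and Lemma~\ref{l:unique}.

For (iii), consider the map $(\tilde U,D)\mapsto\tilde U\tilde U^*-XDX^*$. Its derivative has range $\T(\tilde U)+X\D X^*$, which does not depend on $D$. For generic $(X,U)$, the rank is therefore constant near $(U,0)$, and the level set through $(U,0)$ is locally a manifold. Its tangent space projects onto $\{D\in\D:XDX^*\in\T(U)\}$, which has dimension at least $p-c$ by Lemma~\ref{l:dim}. So there is a $(p-c)$-dimensional manifold of $D$ through zero with $UU^*+XDX^*\in\mathcal P_r$. For small such $D$, the matrix $\tilde G=\Gamma(I-D)^{-1}\Gamma'$ satisfies $0\prec\tilde G\prec\Sigma_z$ because $\Sigma_v\succ0$. It belongs to $\G_{n_\varepsilon}$ by Proposition~\ref{p:set}. \qed

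\subsubsection{Proof of Proposition \ref{p:noise}}
For a rival with error variance $\tilde\Omega$, equation \eqref{eq:rival} becomes
\[
A\tilde\Theta_u\tilde\Theta_u^*A^*=UU^*+[X,A]\diag(D,\Omega-\tilde\Omega)[X,A]^* .
\]
The columns of $A$ lie in $V$, so the right side is in $W$. By Lemma~\ref{l:fac} it is in $\mathcal P_r$. Apply the diagonal case of Lemma~\ref{l:unique} to the $k+n<c$ columns $[X,A]$. This gives $D=0$ and $\tilde\Omega=\Omega$. \qed

\subsubsection{Proof of Proposition \ref{p:est}}
Let $B_0=G^{-1}$. I first show that there is $\kappa>0$ with
\begin{equation}\label{eq:eb}
Q(B)\ge\kappa\|B-B_0\|\quad\text{for all positive semidefinite }B\in\D .
\end{equation}
Put $D=I-\Gamma'B\Gamma=\Gamma'(B_0-B)\Gamma$. Since $s\le\min\{n,k\}$, the numbers $1-\mu_j(B,\omega)$ for $j\le s$ are the $s$ smallest eigenvalues of $S^{-1/2}N_DS^{-1/2}$. Thus $Q(B)=0$ exactly when $D\in\Z_r$, which by (R3) means $B=B_0$. By continuity, it suffices to prove \eqref{eq:eb} near $B_0$ and near infinity.

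Let $D_m\to0$ with $D_m/\|D_m\|\to\bar D$. At each $\omega$, the null space of $S^{-1/2}N_0S^{-1/2}$ has dimension $s$ by (R1). By first-order perturbation theory, the $s$ smallest eigenvalues at $D_m$, divided by $\|D_m\|$, converge to the eigenvalues of the compression of $S^{-1/2}\Theta_x\bar D\Theta_x^*S^{-1/2}$ to that null space. This compression vanishes only where $\Pi\Theta_x\bar D\Theta_x^*\Pi$ does. By (R2), it is nonzero on an open set of frequencies. Fatou's lemma gives $\liminf Q/\|D_m\|>0$, which proves \eqref{eq:eb} near $B_0$.

Near infinity, use $Q(B)\ge\tr(B\bar F)/k-1$, where $\bar F=\frac1{2\pi}\int_0^{2\pi}F\,d\omega$. This matrix is positive definite because $H$ is. This proves \eqref{eq:eb}.

The Hoffman--Wielandt inequality gives $|\hat Q(B)-Q(B)|\le\|B\|\Delta$. For $\Delta\le\kappa/2$, the criterion $\hat Q$ is therefore coercive and has a minimizer. Any minimizer satisfies
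\[
\kappa\|\hat B-B_0\|\le Q(\hat B)\le\hat Q(B_0)+\|\hat B\|\Delta\le\big(2\|B_0\|+\|\hat B-B_0\|\big)\Delta .
\]
Rearranging gives the claim. \qed

\end{document}
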